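# A Short Proof of the Error Bounds for Network Basis Pursuit Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider network basis pursuit denoising (NBPDN), in which the nodes of a network estimate a sparse signal by solving local convex programs and exchanging their estimates. Zaki, Chatterjee, Mitra and Rasmussen bounded its error using a block decomposition and the shifting inequality. We give a short, self-contained proof of their main result, under the same hypotheses and with constants that are no larger. Instead of decomposing the tail of the error, we clip one correlation vector at a threshold. The same step relaxes the condition for exact recovery from $\delta_{2s}<0.472$ to $\delta_{2s}<1/\sqrt2$. For the $\ell_2$ penalty, we obtain an error bound that is independent of the iteration and of the penalty weight. An example shows that no such bound holds for the $\ell_1$ penalty.

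## I. Introduction

In sensor networks and distributed data analysis, the observations of a sparse signal are often held by separate nodes, and pooling them may be expensive. The NBPDN algorithms of Zaki et al. [1] exchange only estimates. Each node runs basis pursuit denoising (BPDN) [2] with an added penalty on the distance to the average estimate of its neighbors. The main result of [1] is a recurrence for the error, with the resulting error bound and exact recovery guarantee. This article contributes the following.

- We prove that result from first principles. One completion of a square replaces the block decomposition and the shifting inequality.
- We extend the guarantees to $\delta_{2s}<1/\sqrt2$, for every $s$.
- We show that the bound for the $\ell_2$ penalty need not grow with the iteration, while the error under the $\ell_1$ penalty can grow geometrically.
- We recover the secondary bounds of [1], including those for the pruned algorithms. One set of constants for the $\ell_2$ penalty needs a correction, which does not affect the main result.

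### A. System Model

Node $l\in\{1,\dots,L\}$ observes a signal $x\in\mathbb R^N$ through
$$y_l=A_lx+e_l,\qquad A_l\in\mathbb R^{M_l\times N}.\tag{1}$$
It gives weight $h_{lr}$ to node $r$, with $h_{lr}=0$ unless $r$ is a neighbor.

**Assumption 1.** The weights satisfy $h_{lr}\ge0$ and $\sum_rh_{lr}=1$.

**Assumption 2.** At every node, $\|e_l\|\le\epsilon$.

Here $\|\cdot\|$ is the Euclidean norm. The feasible set $\mathcal C_l=\{u:\|y_l-A_lu\|\le\epsilon\}$ is convex and contains $x$. Every $u\in\mathcal C_l$ satisfies $\|A_l(u-x)\|\le2\epsilon$.

### B. Literature Review

We know of no analysis of NBPDN other than [1]. Its difficult step concerns a single matrix: restricted isometry constants control sparse vectors, but the error is not sparse. There are two standard ways to take this step.

The first sorts the tail of the error into blocks [3]. Cai, Wang and Xu [4] sharpened this method with the shifting inequality and a square root lifting inequality, both of which are imported in [1]. Foucart [5] gave another proof of the shifting inequality, and [6] replaces it by a norm inequality applied to each block. The second way, due to Cai and Zhang [7], represents the tail as a convex combination of sparse vectors, constructed by induction. It gives $\delta_{2s}<1/\sqrt2$ for BPDN, a threshold that cannot be raised [8]. Both methods remain in use; see [9, Prop. 5.6] and [10, Lemma 28].

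The closest precursor of our argument is [11, Lemma 2.1]. There Candès and Tao note that few entries of a correlation vector exceed the threshold that we also use. They remove these entries by an infinite iteration, whereas we bound their total excess in one step. The clipping inequality (3) below is elementary. It underlies the classical formula for the sum of the largest entries of a vector (see [12]) and is a dual counterpart of the representation in [7]. The estimates in Lemma 1 are essentially those of [4] and [7]. Our contribution there is the proof.

Two further ingredients are known, and we reprove them. Lemma 2 is the usual passage from a null space property to linear growth of the $\ell_1$ norm [13, Ch. 4], [14]. Lemma 3 is [1, Lemma 7], proved as in the analysis of hard thresholding pursuit [15].

### C. Notations and Preliminaries

The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere, and $t_+=\max\{t,0\}$. "Largest" refers to magnitude, with ties broken arbitrarily. Let $T$ index the $s$ largest entries of $x$, and put $\sigma=\|x_{T^c}\|_1$.

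**Definition 1 (Restricted isometry [11]).** The constant $\delta_j$ is the least number with $\big|\|A_lu\|^2-\|u\|^2\big|\le\delta_j\|u\|^2$ for all $l$ and all $j$-sparse $u$.

**Definition 2 (Restricted orthogonality [11]).** The constant $\theta_{j,j'}$ is the least number with $|\langle A_lu,A_lu'\rangle|\le\theta_{j,j'}\|u\|\|u'\|$ for all $l$, all $j$-sparse $u$ and all $j'$-sparse $u'$ with disjoint supports.

As usual, $j\le N$ in Definition 1 and $j+j'\le N$ in Definition 2. Definition 1 bounds the eigenvalues of the $j\times j$ principal submatrices of $A_l^\top A_l-I$. Hence
$$\|((A_l^\top A_l-I)u)_V\|\le\delta_j\|u\|\qquad\text{if }u=u_V,\ |V|\le j.\tag{2}$$
Since $|v_i|\le t+(|v_i|-t)_+$, any two vectors and any $t\ge0$ satisfy the *clipping inequality*
$$|\langle v,u\rangle|\le t\|u\|_1+\|u\|_\infty\sum_i(|v_i|-t)_+.\tag{3}$$

Fix positive integers $a,b$ with $b\le4a$, and write
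$$\delta=\delta_{s+a},\qquad\theta=\theta_{s+a,b},\qquad\kappa=\sqrt{s/b}\;\theta.$$
We work in either of two cases.

*Case 1:* $\delta<1$, with $\ \rho=\dfrac{\kappa}{1-\delta}\ $ and $\ \tau=\dfrac{2\sqrt{s(1+\delta)}}{1-\delta}$.

*Case 2:* $\delta_{2s}<1/\sqrt2$, with $\ \rho=\sqrt2\,\delta_{2s}\ $ and $\ \tau=\dfrac{2\sqrt{s(1+\delta_{2s})}}{1-\rho}$.

In Case 1, the condition $\rho<1$ is the hypothesis $\delta+\kappa<1$ of [1]. In Case 2 it always holds.

**Lemma 1.** Let $u\in\mathcal C_l$ and $z=u-x$. In Case 1, let $S$ consist of $T$ and the indices of the $a$ largest entries of $z$ outside $T$. In Case 2, let $S$ index the $s$ largest entries of $z$. Then
$$\|z_T\|_1\le\sqrt s\,\|z_S\|\le\rho\|z_{T^c}\|_1+\tau\epsilon.\tag{4}$$

**Lemma 2.** Every $u\in\mathcal C_l$ satisfies
$$\|u\|_1-\|x\|_1\ge\gamma\|u-x\|_1-\beta,\qquad\gamma=\frac{1-\rho}{1+\rho},\quad\beta=2\sigma+\frac{2\tau\epsilon}{1+\rho}.\tag{5}$$

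Section II recalls the algorithms and the result to be proved. Section III states our bounds, and Section IV gives two examples. The lemmas and theorems are proved in Section VI.

## II. Network Basis Pursuit Denoising

### A. The Algorithm

Fix $\lambda\in[0,1]$ and $p\in\{1,2\}$. In NBPDN-$p$, node $l$ starts from a BPDN estimate $\hat x_{l,0}\in\arg\min_{u\in\mathcal C_l}\|u\|_1$. For $k\ge1$ it computes
$$w_{l,k}=\sum_rh_{lr}\hat x_{r,k-1},\qquad\hat x_{l,k}\in\arg\min_{u\in\mathcal C_l}\ \lambda\|u\|_1+(1-\lambda)\|u-w_{l,k}\|_p.\tag{6}$$
Any minimizer may be chosen. We write $z_{l,k}=\hat x_{l,k}-x$.

The constants of [1] are $c_5=1-\delta-(2\lambda-1)_+\kappa$ and
$$c_2=2(1-\lambda)\Big(1+\frac{2\lambda\kappa}{c_5}\Big),\quad c_3=2\lambda\Big(1+\frac{2\lambda\kappa}{c_5}\Big),\quad c_4=\frac{4\lambda\sqrt{s(1+\delta)}}{c_5}.$$
As in the proof of [1, Theorem 3], $c_6$ and $c_7$ are the values of $c_3$ and $c_4$ at $\lambda=1$.

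***Main Theoretical Result*** ([1, Sec. II-A, Theorems 2 and 3]).

1. If $c_5>0$, then NBPDN-1 satisfies
$$\|z_{l,k}\|_1\le c_2\sum_rh_{lr}\|z_{r,k-1}\|_1+c_3\sigma+c_4\epsilon.\tag{7}$$
2. If $\delta+\kappa<1$, then for $k\ge1$ it satisfies
$$\|z_{l,k}\|\le\Big(\sum_{j=0}^{k-1}c_2^j\Big)\big[(c_3+c_2c_6)\sigma+(c_4+c_2c_7)\epsilon\big].\tag{8}$$
3. If $\delta_{2s}<0.472$ and $\sigma=\epsilon=0$, then NBPDN-1 and NBPDN-2 return $x$ at every node.

The summary in [1, Sec. II-A] writes the recurrence with Euclidean norms and unspecified constants. That form follows from (7) and $\|\cdot\|\le\|\cdot\|_1\le\sqrt N\|\cdot\|$.

### B. The Pruned Algorithm

When $x$ is known to be $s$-sparse, pNBPDN-$p$ adds a step after every minimization, including the first. Given the minimizer $u$, it selects the index set $U$ of its $s$ largest entries. The estimate $\hat x_{l,k}$ is the least squares fit to $y_l$ supported on $U$. The result of [1] for this algorithm is that the error at each iteration is at most a multiple of $\epsilon$.

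### C. Discussions

The whole proof of the main result is in Sections VI-A to VI-D. It uses (2), (3), the triangle inequality and the Cauchy–Schwarz inequality.

There are two savings. First, Lemma 1 needs neither blocks nor sparse convex combinations. The restriction $b\le4a$, which [1] inherits from the shifting inequality, comes here from $(|v_i|-2t)^2\ge0$. Second, the matrices enter only through (5), which does not involve the algorithm. In [1] the block estimate is repeated for each cone condition. Here the recurrence follows from (5) and one comparison of costs.

## III. Theoretical Analysis

Unless a case is specified, the results hold in both Case 1 and Case 2.

### A. Bounds on estimation error for NBPDN-1

**Theorem 1 (Recurrence inequality).** If $(2\lambda-1)\rho<1$, then
$$\|z_{l,k}\|_1\le q\sum_rh_{lr}\|z_{r,k-1}\|_1+R,\qquad q=\frac{2(1-\lambda)}{1-\lambda+\lambda\gamma},\quad R=\frac{\lambda\beta}{1-\lambda+\lambda\gamma}.\tag{9}$$

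**Theorem 2 (Bound on estimation error).** If $\rho<1$, then for all $k\ge0$,
$$\|z_{l,k}\|_1\le q^k\frac\beta\gamma+R\sum_{j=0}^{k-1}q^j.\tag{10}$$
If $\rho<2\lambda-1$, then both NBPDN-1 and NBPDN-2 satisfy
$$\|z_{l,k}\|_1\le R_*:=\frac{\lambda\beta}{\lambda\gamma-(1-\lambda)}=\frac{2\lambda\,[(1+\rho)\sigma+\tau\epsilon]}{2\lambda-1-\rho}.\tag{11}$$

Section VI-D checks that these bounds contain (7) and (8). In Case 1, (11) has the same hypothesis and right-hand side as [1, Theorems 1 and 4].

### B. Bounds on estimation error for NBPDN-2

In Case 1, for $\mu,\eta\ge0$ with $\mu\rho<1$, put
$$\Phi(\mu,\eta)=\sqrt{\frac1s+\frac{\mu^2}b}\;\frac{\rho\eta+\tau\epsilon}{1-\mu\rho}+\frac\eta{\sqrt b}.$$

**Theorem 3 (Recurrence inequality).** In Case 1, let $\lambda>0$, $\omega=(1-\lambda)/\lambda$ and $\mu=(1-\omega/\sqrt s)_+$. If $\mu\rho<1$, then
$$\|z_{l,k}\|\le\Phi\Big(\mu,\ 2\sigma+2\omega\sum_rh_{lr}\|z_{r,k-1}\|\Big).$$

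This gives [1, Theorem 5], and by iteration [1, Theorem 6], with one correction. The quantity $\lambda''(1+\sqrt s)-1$ in their constants, where $\lambda''=\max\{\lambda,1/(1+\sqrt s)\}$, must be divided by $\lambda''$. It then equals $\mu\sqrt s$, and the recurrence requires $\mu\rho<1$. The divisor is lost in the first display of the proof of [1, Theorem 5]. Section IV-B shows that the uncorrected statements fail.

The next bound does not require iterating a recurrence.

**Theorem 4 (Bound on estimation error).** Let
$$B=\max\Big\{\|u-x\|:\ u\in\textstyle\bigcup_l\mathcal C_l,\ \|u\|_1\le\|x\|_1\Big\}.$$
For arbitrary matrices and all $l$, $k$ and $\lambda$, NBPDN-2 satisfies $\|z_{l,k}\|\le B$. If $\rho<1$, then $B\le\beta/\gamma$, and in Case 1 also $B\le\Phi(1,2\sigma)$.

The number $\Phi(1,2\sigma)$ is the bound that [1, Lemma 6] gives for the initial estimate. It therefore holds at every iteration.

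### C. Bounds on estimation error for pNBPDN-1 and 2

In this subsection $\sigma=0$ and $\delta_{2s}<1$. Put
$$\alpha_2=\sqrt{\frac2{1-\delta_{2s}^2}},\quad\nu_2=\frac{\sqrt{1+\delta_s}}{1-\delta_{2s}},\quad\alpha_1=\sqrt s\,\alpha_2,\quad\nu_1=\sqrt{2s}\,\nu_2.$$

**Lemma 3.** If $\hat x$ is obtained by pruning $u$, then $\|\hat x-x\|_p\le\alpha_p\|u-x\|_p+\nu_p\epsilon$ for $p=1,2$.

**Theorem 5 (Bound on estimation error).** Let $\rho<1$, and let $D_k=\max_l\|z_{l,k}\|_p$ for pNBPDN-$p$.

1. For $p=1$, we have $D_0\le\alpha_1\beta/\gamma+\nu_1\epsilon$ and $D_k\le\alpha_1(qD_{k-1}+R)+\nu_1\epsilon$.
2. For $p=2$, we have $D_0\le\alpha_2B+\nu_2\epsilon$ and $D_k\le\alpha_2\max\{B,D_{k-1}\}+\nu_2\epsilon$. In the setting of Theorem 3, the maximum may be replaced by $\Phi(\mu,2\omega D_{k-1})$.
3. If $\rho<2\lambda-1$, then $\|z_{l,k}\|\le\alpha_2R_*+\nu_2\epsilon$ for both penalties.

Since $\sigma=0$, each $D_k$ is at most a multiple of $\epsilon$, and noiseless recovery is exact. Summing the geometric series gives [1, Theorems 7 and 8], with the above correction in the second part of Theorem 8.

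## IV. Examples

### A. Geometric Growth for NBPDN-1

Let $\lambda<1/2$ and $1<g<2(1-\lambda)$. As $L\to\infty$, the fraction $f=g^{L-1}/(1+g+\dots+g^{L-1})$ tends to $1-1/g$. We can therefore fix $L$ with
$$(1-\lambda)(1-2f)>\lambda.$$
Take a directed ring, with $h_{l,l-1}=1$ and node indices modulo $L$. Let $N=mL$, $\epsilon=0$ and $x=-\mathbf 1$, and define
$$(v_l)_i=g^{(i-l)\bmod L},\qquad A_l=I-v_lv_l^\top/\|v_l\|^2.$$
Then $\mathcal C_l=\{x+tv_l:t\in\mathbb R\}$. Also $\delta_j\le j/m$ and $\theta_{j,j'}\le\sqrt{jj'}/m$, so $\rho\to0$ as $m\to\infty$ with $s,a,b$ fixed.

Write $z_{l,k}=t_{l,k}v_l$. We have $t_{l,0}>0$, because $\|x+tv_l\|_1$ is strictly decreasing for $t\le g^{1-L}$. The vectors $v_{l-1}$ and $gv_l$ agree outside a set of coordinates that carries the fraction $f$ of $\|v_l\|_1$. Hence moving $t$ a distance $\Delta>0$ from $g\,t_{l-1,k-1}$ raises the cost in (6) by at least
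$$[(1-\lambda)(1-2f)-\lambda]\,\Delta\|v_l\|_1>0.$$
Thus $t_{l,k}=g\,t_{l-1,k-1}$, and the error grows like $g^k$. Since $q\to2(1-\lambda)$ as $\rho\to0$, the rate in (10) is sharp in this limit.

### B. Necessity of the Corrected Constants

Take $L=1$, $\lambda=1/2$, $\epsilon=0$, $b=4a$, $s\ge3a$ and $N=2(s+a)$. For $A_1=\sqrt{4/3}\,(I-\mathbf 1\mathbf 1^\top/N)$ we have
$$\delta=\frac13,\qquad\theta=\frac23\sqrt{\frac b{s+a}},\qquad\kappa=\frac23\sqrt{\frac s{s+a}},$$
so $\delta+\kappa<1$. Let $x$ be the indicator vector of $N/2+1$ coordinates, so that $\sigma=a+1$. The unique BPDN solution is $x-\mathbf 1$. It minimizes both terms of (6), so every iterate has error $\sqrt N$, for either penalty.

Choose $s=m^3$ and $a=m^2$. The constants printed in [1] satisfy $c_8\ge1/3$, $c_9=c_{10}\le4/m$ and $c_{12}\le6$. At $k=1$, Theorems 5 and 6 of [1] would bound the error by $c_9\sqrt N+c_{10}\sigma$ and by $(c_{10}+c_9c_{12})\sigma$, respectively. Both are $O(m)$, whereas $\sqrt N>m^{3/2}$.

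The choice $a=1$, $s\to\infty$ shows that $c_5$ must indeed be evaluated at $\lambda=1$ within $c_6$. Otherwise the right side of (8) would stay bounded at $k=1$.

## V. Conclusion

The main guarantee for NBPDN follows from clipping one correlation vector and comparing the cost of the estimate with that of the signal. The argument retains the constants of [1] and reaches the sharp threshold $\delta_{2s}<1/\sqrt2$ known for BPDN. The two penalties differ over many iterations: the $\ell_2$ penalty preserves the initial error bound, while the $\ell_1$ penalty can amplify the error when $\lambda<1/2$.

## VI. Theoretical Proofs

We write $A=A_l$ when the node is fixed.

### A. Proof of Lemma 1

The first inequality in (4) holds because $\|z_T\|\le\|z_S\|$. For the second we may assume $z_S\ne0$.

*Case 1.* Put $v=(A^\top Az_S)_{S^c}$ and $t=\theta\|z_S\|/\sqrt b$. For $E\subseteq S^c$ with $|E|\le b$,
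$$\|v_E\|^2=\langle Az_S,Av_E\rangle\le\theta\|z_S\|\|v_E\|,\qquad\text{so}\qquad\|v_E\|^2\le bt^2.$$
Thus fewer than $b$ entries of $v$ exceed $t$ in magnitude, and the bound applies to the set $E$ of those entries. If $t=0$, this set is empty. Otherwise $|v_i|-t\le v_i^2/(4t)$. Either way,
$$\sum_i(|v_i|-t)_+\le bt/4\le at.$$
By (3) and the choice of $S$,
$$|\langle v,z_{S^c}\rangle|\le t\big(\|z_{S^c}\|_1+a\|z_{S^c}\|_\infty\big)\le t\|z_{T^c}\|_1.$$
Therefore
$$(1-\delta)\|z_S\|^2\le\|Az_S\|^2=\langle Az_S,Az\rangle-\langle v,z_{S^c}\rangle\le\|z_S\|\Big(2\epsilon\sqrt{1+\delta}+\frac\theta{\sqrt b}\|z_{T^c}\|_1\Big),$$
which gives (4).

*Case 2.* Put $X=\sqrt s\|z_S\|$ and $M=\max\{X,\|z_{T^c}\|_1\}$. By the choice of $S$, we have $\|z_{S^c}\|_1\le M$ and $\|z_{S^c}\|_\infty\le M/s$. Put $v=(A^\top A-I)z_S$. Let $E$ index the $s$ largest entries of $v$ outside $S$, and let $t=\min_{i\in E}|v_i|$. By (3),
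$$|\langle v_{S^c},z_{S^c}\rangle|\le tM+\frac Ms\big(\|v_E\|_1-st\big)\le\frac M{\sqrt s}\|v_E\|.$$
Adding the contribution of $S$ and using (2),
$$|\langle v,z\rangle|\le\frac M{\sqrt s}\big(\|v_S\|+\|v_E\|\big)\le\frac{\sqrt2M}{\sqrt s}\|v_{S\cup E}\|\le\frac{\rho M}{\sqrt s}\|z_S\|.$$
Now $\|z_S\|^2=\langle Az_S,Az\rangle-\langle v,z\rangle$ gives $X\le(1-\rho)\tau\epsilon+\rho M$. If $M=X$, then $X\le\tau\epsilon$. Otherwise $M=\|z_{T^c}\|_1$. Both alternatives give (4). $\square$

### B. Proof of Lemma 2

With $z=u-x$, the triangle inequality on $T$ and on $T^c$ gives
$$\|u\|_1-\|x\|_1\ge\|z_{T^c}\|_1-\|z_T\|_1-2\sigma=\|z\|_1-2\|z_T\|_1-2\sigma.$$
By (4), $(1+\rho)\|z_T\|_1\le\rho\|z\|_1+\tau\epsilon$. Substitution yields (5). $\square$

### C. Proof of Theorems 1 and 2

Let $u$ be a minimizer in (6), and write $w=w_{l,k}$ and $z=u-x$. Since $x$ is feasible, its cost is at least that of $u$. With the triangle inequality, this gives
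$$\begin{aligned}\lambda\big(\|u\|_1-\|x\|_1\big)&\le(1-\lambda)\big(\|x-w\|_p-\|u-w\|_p\big)\\&\le(1-\lambda)\min\big\{2\|w-x\|_p-\|z\|_p,\ \|z\|_p\big\}.\end{aligned}\tag{12}$$
By Assumption 1,
$$\|w-x\|_p\le\sum_rh_{lr}\|z_{r,k-1}\|_p.\tag{13}$$

For $p=1$, combine (5) with the first term of the minimum:
$$(1-\lambda+\lambda\gamma)\|z\|_1\le2(1-\lambda)\|w-x\|_1+\lambda\beta.$$
The coefficient on the left equals $[1-(2\lambda-1)\rho]/(1+\rho)$, which is positive. With (13), this proves (9).

If $\rho<1$, then $\|\hat x_{l,0}\|_1\le\|x\|_1$ and (5) give $\|z_{l,0}\|_1\le\beta/\gamma$. Induction on $k$ gives (10).

For either $p$, (5) and the second term of the minimum give $\lambda(\gamma\|z\|_1-\beta)\le(1-\lambda)\|z\|_1$. This proves (11) for $k\ge1$. For $k=0$, use $\beta/\gamma\le R_*$. $\square$

### D. Proof of the Main Theoretical Result

Suppose $c_5>0$. Then Case 1 applies, and $c:=1-\delta-(2\lambda-1)\kappa\ge c_5>0$, so $(2\lambda-1)\rho<1$. Substituting the values of $\rho$ and $\tau$ gives
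$$\frac1{1-\lambda+\lambda\gamma}=\frac{1-\delta+\kappa}c=1+\frac{2\lambda\kappa}c,\qquad\beta=2\sigma+\frac{4\sqrt{s(1+\delta)}}{1-\delta+\kappa}\,\epsilon.$$
Hence $q\le c_2$ and $R\le c_3\sigma+c_4\epsilon$, and (9) implies (7).

If $\delta+\kappa<1$, the same identities at $\lambda=1$ give $\beta/\gamma=c_6\sigma+c_7\epsilon$. Since $c_2^k\le c_2\sum_{j<k}c_2^j$ for $k\ge1$, (10) implies (8).

Finally, let $\delta_{2s}<1/\sqrt2$ and $\sigma=\epsilon=0$. In Case 2 we have $\gamma>0$ and $\beta=0$. By (5), $x$ is the unique minimizer of $\|\cdot\|_1$ on each $\mathcal C_l$, so $\hat x_{l,0}=x$. Whenever $w_{l,k}=x$, the vector $x$ is the unique minimizer of both norms in (6). By induction, all iterates equal $x$, for either $p$. $\square$

### E. Proof of Theorem 3

For any $u\in\mathcal C_l$, take $z$ and $S$ as in Case 1 of Lemma 1. Put $X=\sqrt s\|z_S\|$ and $Q=\|z_{T^c}\|_1$. We claim that, for $\mu,\eta\ge0$ with $\mu\rho<1$,
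$$Q\le\mu X+\eta\quad\Longrightarrow\quad\|z\|\le\Phi(\mu,\eta).\tag{14}$$
Indeed, (4) gives $X\le(\rho\eta+\tau\epsilon)/(1-\mu\rho)$. Moreover,
$$\|z_{S^c}\|^2\le\frac{\|z_{S\setminus T}\|_1}a\,\|z_{S^c}\|_1\le\frac{Q^2}{4a}\le\frac{Q^2}b.$$
Thus $\|z\|^2\le X^2/s+(\mu X+\eta)^2/b$, and (14) follows from the triangle inequality in $\mathbb R^2$.

Now let $u$ be a minimizer in (6) with $p=2$. The display in Section VI-B and (12) give
$$Q-X-2\sigma\le\|u\|_1-\|x\|_1\le\omega\big(2\|w-x\|-X/\sqrt s\big).$$
Apply (14) with $\eta=2\sigma+2\omega\|w-x\|$, and then (13). $\square$

### F. Proof of Theorem 4

We show that a minimizer $u$ in (6) with $p=2$ satisfies
$$\|u-x\|\le\max\{B,\|w-x\|\}.\tag{15}$$
If $\|u\|_1\le\|x\|_1$, this follows from the definition of $B$. Otherwise $\lambda<1$, and every point of the segment $[u,x]$ is feasible with $\ell_1$ norm at most $\|u\|_1$. By optimality, $u$ is the point of this segment nearest to $w$. Hence $\langle w-u,x-u\rangle\le0$, which implies $\|u-x\|\le\|w-x\|$.

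Since $\|z_{l,0}\|\le B$, induction using (13) and (15) gives $\|z_{l,k}\|\le B$.

The bound $B\le\beta/\gamma$ follows from (5). In Case 1, a feasible $u$ with $\|u\|_1\le\|x\|_1$ has $Q\le X+2\sigma$, so (14) gives $B\le\Phi(1,2\sigma)$. $\square$

### G. Proof of Lemma 3

Put $z=u-x$ and $d=\hat x-x$. The sets $T\setminus U$ and $U\setminus T$ have equal size, so $\|u_{T\setminus U}\|_p\le\|u_{U\setminus T}\|_p=\|z_{U\setminus T}\|_p$. Therefore
$$\|x_{U^c}\|_p\le\|z_{T\setminus U}\|_p+\|z_{U\setminus T}\|_p\le2^{1-1/p}\|z\|_p.\tag{16}$$
The normal equations give $d_U=((I-A^\top A)d+A^\top e_l)_U$. By (2),
$$\|d_U\|\le\delta_{2s}\|d\|+\sqrt{1+\delta_s}\,\epsilon.$$
Also $d_{U^c}=-x_{U^c}$. Set $m=\|x_{U^c}\|/\sqrt{1-\delta_{2s}^2}$ and $\xi=\|d\|-m$. If $\xi>0$, the triangle inequality in $\mathbb R^2$ gives
$$m+\xi\le\Big[\big(\delta_{2s}(m+\xi)+\sqrt{1+\delta_s}\,\epsilon\big)^2+(1-\delta_{2s}^2)m^2\Big]^{1/2}\le m+\delta_{2s}\xi+\sqrt{1+\delta_s}\,\epsilon.$$
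So in all cases $\|d\|\le m+\nu_2\epsilon$. With (16), this proves the lemma for $p=2$. For $p=1$, use also $\|d\|_1\le\sqrt{2s}\|d\|$ and $\|x_{U^c}\|\le\|x_{U^c}\|_1$. $\square$

### H. Proof of Theorem 5

The one-step bounds on $u-x$ in Sections VI-C, VI-E and VI-F hold for an arbitrary vector $w$. They therefore apply to the minimizer before pruning, for which (13) gives $\|w-x\|_p\le D_{k-1}$. At initialization, that minimizer satisfies $\|u-x\|_1\le\beta/\gamma$ and $\|u-x\|\le B$. Applying Lemma 3 to each of these bounds proves the three statements. $\square$
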